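\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,paralist}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pro}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ah}{\widehat{a}}
\newcommand{\mut}{\widetilde{\mu}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{From Gaussian Noise to Heavy Tails:\\ A Reduction for All Tests and All Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies inference about the mean $\mu$ of a random vector that has only two moments. Gaussian guarantees have been extended to heavy tails one problem at a time, and it has been open how much of the Gaussian theory survives. We give a single reduction that covers every test and every real functional, with no loss in the leading constant. Suppose $m$ observations from $\mathcal{N}(\mu,I_d)$ suffice to estimate an arbitrary real function of $\mu$ within $r$ at confidence $1-\delta$, where $\delta\le\delta_0(\varepsilon)$. Then $(1+\varepsilon)^3m+O((d+\log(1/\delta))/\varepsilon)$ observations from any distribution with covariance at most $I_d$ suffice to estimate it within $(1+\varepsilon)r$ at the same confidence. The dimension can be replaced by a metric entropy, and it disappears under a bound on the uncentered second moment. As a consequence, tests and functional estimators for the white noise model carry over to samples from a bounded density, without any smoothness. We also prove that the entropy term is necessary, and that no such reduction exists for general losses.
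\end{abstract}

\section{Introduction}
Much of high-dimensional statistics is developed in the Gaussian shift model. One observes $m$ independent vectors from $\mathcal{N}(\mu,I_d)$, or equivalently their average
\begin{equation}\label{eqn:gauss}
\y\sim\gamma_\mu:=\mathcal{N}(\mu,I_d/m),
\end{equation}
and wants to test a hypothesis about $\mu$ or to estimate a functional $\theta(\mu)$. In this model, optimal procedures are known for a wide range of detection problems \citep{IS03}, for smooth functionals \citep{KZ21}, and for nonsmooth ones \citep{LNS99,CL11}.

Now let $\x_1,\ldots,\x_n$ be drawn independently from an unknown distribution with mean $\mu$ and covariance at most $I_d$. The obvious way to reuse a Gaussian procedure is to feed it the sample mean. This fails already in one dimension, where the worst-case deviation of the sample mean at confidence $1-\delta$ is polynomial in $1/\delta$ \citep{C12}. A robust mean estimator \citep{C12,LM19} restores the size of the error vector, but its guarantee says little about the distribution of that vector. Optimal tests and functional estimators depend on the distribution. They detect signals much smaller than the error vector, and they remove biases that are computed from the Gaussian law.

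For this reason, each problem has needed its own construction. \citet[Section 9]{ZL19} ask whether the results on functional estimation in the Gaussian shift model extend to heavy-tailed distributions. To our knowledge, the existing answers require the functional to be smooth or to have a special form. There are also reasons to doubt that a general answer exists. Gaussian noise is not the worst additive noise for a binary signal \citep{SV92}, and mean estimation in $\ell_p$-norms meets a non-Gaussian obstruction when the sample is small \citep{ACHLZ26}.

In this paper, we answer the question for all functionals and all tests at once. We treat the Gaussian procedure as a black box, and estimate without bias the probability with which it would make each decision. The estimates are built from products in which every observation appears linearly, so their second moments involve only two moments of the data. We show that these second moments never exceed their Gaussian counterparts. The estimates may be negative, and we draw the final decision in proportion to their squares.

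Our contributions are the following.
\begin{compactitem}
\item If the uncentered second moment is at most $vI_d$, about $vm$ observations imitate any procedure for (\ref{eqn:gauss}), in any dimension. For a task with $K$ acceptable answers, the failure probability grows by a factor of at most $K+1$, up to an exponentially small term. The factor is $2$ for testing and exact recovery.
\item If only the covariance is bounded, an additive number of extra observations suffices. Whenever that number is of lower order and $\delta\to0$, every testing problem has its Gaussian sample complexity up to a factor $1+o(1)$. The same holds for every real functional, with a factor $1+o(1)$ in the accuracy.
\item The additive term and a polynomial dependence on $K$ are both unavoidable.
\item For tests and functionals, sampling from a bounded density is no harder than a white noise model. This includes rough classes, for which asymptotic equivalence is unavailable.
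\end{compactitem}
These results are statistical. The procedure is explicit, but it is randomized, it needs to know the moment bound, and we do not claim that it is computationally efficient.

\section{Related Work}
We discuss estimators designed for particular problems, and then general comparisons between statistical models.

\subsection{Problem-specific Approaches}
\citet{C12} attains the Gaussian deviation constant for a scalar mean with known variance. He truncates the observations so that the exponential of their sum is bounded by a product of quadratics, whose expectation depends on two moments only. \citet{LV21} remove the need to know the variance, and \citet{PZ26} derive optimal scalar estimators by convex analysis. For a mean vector, \citet{LM19} obtain the Gaussian rate up to a constant, and \citet{GHP24} study the value of that constant. Our preliminary estimate of the mean (Lemma~\ref{lem:pilot}) combines Catoni's truncation with a union bound over a net, as \citet{ZZ18} do for regression.

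Less is known about nonlinear targets. \citet{JL16} apply the median-of-means method to $U$-statistics, which covers polynomials of the mean. \citet{ZLZ21}, \citet{KL23} and \citet{CK26} debias plug-in estimators outside the Gaussian model, for functionals that are smooth or admit a good smooth approximation. \citet{BF21} give nonasymptotic tests for the norm of the mean when the data are Gaussian or bounded. In contrast, our reduction uses no property of the functional or the hypotheses.

\subsection{Comparison-based Approaches}
Asymptotic equivalence transfers all procedures with bounded loss between two models. It relates regression and density estimation to white noise when the smoothness exceeds $1/2$ \citep{BL96,N96}, and it can fail at smoothness $1/2$ \citep{BZ98}. \citet{LBP24} construct reductions from specific location families by rounding signed kernels. Our kernel is also signed, but the noise distribution is unknown and the kernel need not be close to a positive one.

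The analytic ingredients of our kernel are classical. Gaussian and Poisson $L^2$ spaces are both isomorphic to a Fock space, and a contraction of the underlying Hilbert space lifts to that space \citep{J97,LP11}. Unbiased estimation of polynomials has been used in parallel in the Gaussian model \citep{LNS99,CL11} and the Poisson model \citep{JVHW15,WY16}. \citet{K21} compares low-degree likelihood ratios across exponential families that include these two. What we add is that one map, which does not depend on the data distribution, is a contraction at every value of the mean, and that its output can be rounded to a decision at small cost.

\section{Our Results}
We begin with the reduction, continue with its guarantees and their limits, and end with the case of bounded densities.

\subsection{Our Formulation}\label{sec:form}
Let $\A$ be a finite or countable set of decisions. A \emph{Gaussian rule} is a family of measurable functions $\phi_a:\R^d\to[0,1]$, $a\in\A$, with $\sum_a\phi_a=1$. On input $\y$, it returns $a$ with probability $\phi_a(\y)$. If $A\subseteq\A$ is the set of acceptable decisions, its failure probability in model (\ref{eqn:gauss}) is
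\[
\beta_\mu(A)=\sum_{a\notin A}\int\phi_a\,d\gamma_\mu .
\]

Fix a parameter $N>0$, and draw $M\sim\mathrm{Poisson}(N)$ independently of the data. If $M>n$, we return an arbitrary decision. Otherwise, for a function $\phi$ on $\R^d$, let $g_\phi(b)=\int\phi\,d\gamma_b$ and define
\begin{equation}\label{eqn:T}
T\phi=\left[\prod_{i=1}^M\left(1+\frac1N\,\partial_{\x_i}\right)g_\phi\right](0),
\end{equation}
where $\partial_{\x}$ is the derivative along the vector $\x$, and an empty product is the identity. We compute the weights $w_a=T\phi_a$, and draw the decision $\ah$ according to
\begin{equation}\label{eqn:draw}
\Pro\{\ah=a\mid M,\x_1,\ldots,\x_M\}=\frac{w_a^2}{\sum_{a'\in\A}w_{a'}^2}.
\end{equation}
Section~\ref{sec:main} verifies that the denominator is positive and finite.

As examples, $T$ maps $\ip{t}{\y}$ to $N^{-1}\sum_i\ip{t}{\x_i}$, and it maps $\|\y\|^2-d/m$ to $N^{-2}\sum_{i\ne j}\ip{\x_i}{\x_j}$. Neither statistic has light tails. High confidence comes from applying $T$ to the indicator of a decision, whose second moment is tiny when that decision is unlikely.

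\subsection{Theoretical Guarantees}
Throughout, $\x_1,\ldots,\x_n$ are independent copies of a vector $\x\in\R^d$ with mean $\mu$, and $\|\cdot\|$ is the Euclidean norm. We work under one of two assumptions.

\begin{ass}\label{ass:raw}
For a known $v>0$, we have $\E[\x\x^\top]\preceq vI_d$.
\end{ass}
\begin{ass}\label{ass:cov}
The mean lies in a known set $\Theta\subseteq\R^d$, and $\E[(\x-\mu)(\x-\mu)^\top]\preceq I_d$.
\end{ass}

\paragraph{Remark 1} Three points about these assumptions are worth noting.
\begin{compactitem}
\item The coordinates may be dependent, and the noise $\x-\mu$ may depend on $\mu$ in any way.
\item A known positive definite bound in place of $I_d$ is handled by a linear change of variables.
\item Assumption~\ref{ass:cov} implies Assumption~\ref{ass:raw} with $v=1+\sup_{\mu\in\Theta}\|\mu\|^2$ when this is finite. In detection problems with a vanishing signal, $v=1+o(1)$.
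\end{compactitem}

Our main theorem has no dependence on the dimension.

\begin{thm}\label{thm:main}
Fix a Gaussian rule and let $N\ge vm$. Under Assumption~\ref{ass:raw}, for every finite nonempty $A\subseteq\A$,
\[
\Pro\{\ah\notin A\}\le(|A|+1)\,\beta_\mu(A)^{\frac{2N}{N+vm}}+\Pro\{M>n\}.
\]
In particular, let $0<\varepsilon\le1$, $0<\delta<1$ and $N=(1+\varepsilon)vm$. If $n\ge(1+\varepsilon)^2vm+\frac2\varepsilon\log\frac1\delta$, then
\begin{equation}\label{eqn:main}
\Pro\{\ah\notin A\}\le(|A|+1)\,\beta_\mu(A)^{1+\varepsilon/3}+\delta .
\end{equation}
\end{thm}

\paragraph{Remark 2} The procedure does not know $A$, which typically depends on $\mu$. The bound counts only the acceptable decisions, so $\A$ itself may be infinite. For testing, support recovery or model identification, we have $|A|=1$. The comparison holds at each $\mu$ separately, so a Gaussian rule that does better on easy instances keeps that advantage.

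\medskip
To allow large means, we first center the data at a rough estimate of $\mu$. Let $\U$ be a smallest nonempty set of unit vectors such that every direction $(\mu-\mu')/\|\mu-\mu'\|$, with distinct $\mu,\mu'\in\Theta$, is within distance $1/2$ of $\U$. Define the entropy $H=\log|\U|$. By the volume bound, $H\le d\log5$ for every $\Theta$, and $H=O(s\log(ed/s))$ when $\Theta$ consists of $s$-sparse vectors.

\begin{thm}\label{thm:cov}
Fix a Gaussian rule, $0<\varepsilon\le1$ and $0<\delta<1$, and suppose that
\[
n\ge(1+\varepsilon)^3m+\frac{23}{\varepsilon}\left(H+\log\frac4\delta\right).
\]
There is a procedure that satisfies (\ref{eqn:main}) for every distribution obeying Assumption~\ref{ass:cov} and every finite nonempty $A\subseteq\A$.
\end{thm}

The next corollary spells out the consequences for tests and functionals.

\begin{cor}\label{cor:func}
Let $0<\varepsilon\le1$, $0<\delta<1$ and $n\ge(1+\varepsilon)^3m+\frac{23}{\varepsilon}(H+\log\frac8\delta)$. The following guarantees can be achieved from $n$ observations, uniformly over the distributions obeying Assumption~\ref{ass:cov}.
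\begin{compactenum}[(a)]
\item Suppose a test between two subsets of $\Theta$ has both error probabilities at most $\delta$ in model (\ref{eqn:gauss}), and $\delta\le4^{-3/\varepsilon}$. Then there is a test with both error probabilities at most $\delta$.
\item Let $\theta$ be any map from $\Theta$ to a $q$-dimensional space with norm $|\cdot|$, and let $r>0$. Suppose an estimator $\widetilde\theta$ satisfies $\Pro\{|\widetilde\theta(\y)-\theta(\mu)|>r\}\le\delta$ in model (\ref{eqn:gauss}) for all $\mu\in\Theta$. Then there is an estimator $\widehat\theta$ with
\[
\Pro\big\{|\widehat\theta-\theta(\mu)|>(1+\varepsilon)r\big\}\le(6/\varepsilon)^q\,\delta^{1+\varepsilon/3}+\delta/2 .
\]
The right side is at most $\delta$ when $\delta\le(\varepsilon/12)^{3q/\varepsilon}$.
\item Let $\theta$ take values in a closed interval of length $R$. For every estimator $\widetilde\theta$ in model (\ref{eqn:gauss}), there is an estimator $\widehat\theta$ such that, at every $\mu\in\Theta$,
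\[
\E\big(\widehat\theta-\theta(\mu)\big)^2\le\E\big(\widetilde\theta(\y)-\theta(\mu)\big)^2+R^2\delta .
\]
\end{compactenum}
\end{cor}

\paragraph{Remark 3} The leading constant is optimal for every problem, because $\mathcal{N}(\mu,I_d)$ itself obeys Assumption~\ref{ass:cov}. For instance, take any sequence of testing problems with Gaussian sample complexity $m$ at error level $\delta$. If $\delta\to0$ and $H+\log(1/\delta)=o(m)$, then letting $\varepsilon\to0$ slowly in (a) shows that the heavy-tailed sample complexity is $(1+o(1))m$.

\paragraph{Remark 4} We give two examples.
\begin{compactitem}
\item \emph{A nonsmooth functional.} \citet{CL11} estimate $\|\mu\|_1$ over $\R^d$ in model (\ref{eqn:gauss}) with mean squared error $O(d^2/(m\log d))$. By Markov's inequality and (b) with $\varepsilon=1$, the error $O(d/\sqrt{n\log d})$ is achievable with probability $0.9$ under Assumption~\ref{ass:cov}, once $n$ exceeds a constant multiple of $d$. Plugging in the sample mean gives an error of order $d/\sqrt n$ even for Gaussian data.
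\item \emph{A spectral threshold.} Let $\mu$ be a $p\times p$ matrix that is either zero or of rank one with singular value $\lambda$. In model (\ref{eqn:gauss}), the top singular value of $\y$ separates the two cases with vanishing error when $p\to\infty$ and $m\lambda^2/p$ tends to a limit above $1$ \citep{BN12}. Suppose $p=o(n)$ and $\lambda^2=(1+c)p/n$ for a fixed $c>0$. Theorem~\ref{thm:main} with $v=1+\lambda^2$ then gives a test with vanishing error whenever the vectorized data have covariance at most the identity. Here $d=p^2$ may far exceed $n$.
\end{compactitem}

\medskip
We next show that the factor $|A|+1$ cannot be replaced by $|A|^{o(1)}$, and that $H$ cannot be replaced by $o(H)$. This remains true if we allow any constant factor $\kappa$ in the sample size.

\begin{thm}\label{thm:lower}
Let $\kappa\ge1$.
\begin{compactenum}[(a)]
\item For all $m\ge d\ge1$, there is a task with $2^d$ decisions on which a Gaussian rule fails with probability at most $e^{-d/(648\kappa^2)}$, while every procedure with $n\le\kappa m$ fails with probability at least $1/4$ on some distribution obeying Assumption~\ref{ass:raw} with $v=1$.
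\item There is a constant $C_\kappa$ such that, for every $n$, some testing problem with $H\le C_\kappa n$ has a Gaussian test with $m=n/\kappa$ and error probabilities at most $1/100$, while every test based on $n$ observations errs with probability at least $3/8$ on some distribution obeying Assumption~\ref{ass:cov}.
\end{compactenum}
\end{thm}

Although general losses do not transfer, information does, and with no loss at all when the sample size is Poisson.

\begin{thm}\label{thm:info}
Let $\pi_0,\pi_1$ be priors over distributions obeying Assumption~\ref{ass:raw}, and let $N\ge vm$. Under $\pi_j$, let $Q_j$ be the marginal law of a sample of size $M\sim\mathrm{Poisson}(N)$, and let $G_j$ be the marginal law of $\y\sim\gamma_\mu$. Then
\[
\chi^2(Q_1\|Q_0)\ge\chi^2(G_1\|G_0)\quad\text{and}\quad\KL(Q_1\|Q_0)\ge\KL(G_1\|G_0).
\]
\end{thm}

\paragraph{Remark 5} Taking $\pi_1$ to be $\pi_0$ conditioned on $\mu$ and averaging, we see that the sample has at least as much mutual information with $\mu$ as $\y$ does, for every prior. For a single observation with additive noise of given covariance, the analogous statement holds for Gaussian priors \citep{DC01} and fails for binary ones \citep{SV92}. The Poisson sample size and the uncentered moment bound account for the difference.

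\subsection{Bounded Densities}
Since Theorem~\ref{thm:main} is dimension-free, it also applies to nonparametric problems. Let $\nu$ be a known probability measure, and let $e_1,e_2,\ldots$ be a finite or countable orthonormal basis of $L^2(\nu)$. The white noise model with signal $f\in L^2(\nu)$ consists of independent observations $y_j\sim\mathcal{N}(\int fe_j\,d\nu,\,1/m)$. Gaussian rules and their failure probabilities $\beta_f(A)$ are defined as before.

\begin{ass}\label{ass:dens}
For a known $B$, the data are independent copies of one of the following:
\begin{compactenum}[(i)]
\item a point $Z$ with density $f\le B$ with respect to $\nu$;
\item a pair $(Z,V)$ with $Z\sim\nu$, $\E[V\mid Z]=f(Z)$ and $\E[V^2\mid Z]\le B$.
\end{compactenum}
\end{ass}

\begin{cor}\label{cor:dens}
Fix a rule for the white noise model, $0<\varepsilon\le1$, $0<\delta<1$ and $\eta>0$. Let $n\ge(1+\varepsilon)^2Bm+\frac2\varepsilon\log\frac1\delta$. In each case of Assumption~\ref{ass:dens}, there is a procedure such that, for every admissible distribution and every finite nonempty $A\subseteq\A$,
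\[
\Pro\{\ah\notin A\}\le(|A|+1)\big(\beta_f(A)+\eta\big)^{1+\varepsilon/3}+\delta .
\]
\end{cor}

\paragraph{Remark 6} The slack $\eta$ is arbitrary and costs no observations. Unlike asymptotic equivalence, this comparison goes in one direction and is useful only for tasks with few acceptable answers. In exchange, it is nonasymptotic, and $f$ need not be smooth or bounded away from zero. On a finite domain, it turns any test based on independent $\mathcal{N}(p_i,\nu_i/m)$ variables into a test for distributions $p\le B\nu$ that uses about $Bm$ samples. This holds even when most of the domain is never observed.

\section{Analysis}
This section contains the proofs of the results above.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
Extend the data to an infinite i.i.d.\ sequence. We analyze the procedure that always has $M$ observations available, which differs from the actual one only when $M>n$.

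We first check that it is well defined. Let $\phi\in L^2(\gamma_\mu)$. Every derivative in $b$ of $(d\gamma_b/d\gamma_\mu)(\y)$ is bounded, locally uniformly in $b$, by a function of the form $Ce^{C\|\y\|}$, which lies in $L^2(\gamma_\mu)$. So we may differentiate $g_\phi$ under the integral, and obtain
\begin{equation}\label{eqn:kernel}
T\phi=\int\phi\,J\,d\gamma_\mu,\qquad
J=\left[\prod_{i=1}^M\left(1+\frac1N\,\partial_{\x_i}\right)\frac{d\gamma_b}{d\gamma_\mu}\right]_{b=0}\in L^2(\gamma_\mu).
\end{equation}
Thus, for fixed data, $T$ is a continuous linear functional on $L^2(\gamma_\mu)$. Definition (\ref{eqn:T}) shows that it does not depend on $\mu$ and that $T1=1$. By (\ref{eqn:kernel}), we have $\sum_a|w_a|\le\int|J|\,d\gamma_\mu<\infty$ and $\sum_aw_a=1$. Hence the denominator of (\ref{eqn:draw}) is positive and finite.

Put $\rho=vm/N\in(0,1]$. Let $\y,\y'$ be jointly Gaussian, each with law $\gamma_\mu$, and with cross-covariance $(\rho/m)I_d$. The main step is the following comparison of moments.

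\begin{lemma}\label{lem:contract}
Under Assumption~\ref{ass:raw}, every $\phi\in L^2(\gamma_\mu)$ satisfies
\[
\E[T\phi]=\E[\phi(\y)]\quad\text{and}\quad\E[(T\phi)^2]\le\E[\phi(\y)\phi(\y')]\le\E[\phi(\y)^2].
\]
\end{lemma}

The second step bounds the error of (\ref{eqn:draw}) by a quadratic function of the weights.

\begin{lemma}\label{lem:round}
Let $(w_a)_{a\in\A}$ be real numbers with $0<\sum_aw_a^2<\infty$. For every finite nonempty $A\subseteq\A$,
\[
\frac{\sum_{a\notin A}w_a^2}{\sum_{a\in\A}w_a^2}\le|A|\sum_{a\notin A}w_a^2+\Big(1-\sum_{a\in A}w_a\Big)^2 .
\]
\end{lemma}

Gaussian hypercontractivity \citep{N73,J97} states that $\E[\phi(\y)\phi(\y')]\le(\E|\phi(\y)|^{1+\rho})^{2/(1+\rho)}$. Write $c=2/(1+\rho)=2N/(N+vm)\ge1$. Together with Lemma~\ref{lem:contract}, this gives
\begin{equation}\label{eqn:small}
\E[(T\phi)^2]\le\big(\E[\phi(\y)]\big)^c\qquad\text{whenever }0\le\phi\le1 .
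\end{equation}
Applying (\ref{eqn:small}) to each $\phi_a$ with $a\notin A$, and using $c\ge1$, we get
\[
\E\sum_{a\notin A}w_a^2\le\sum_{a\notin A}\big(\E[\phi_a(\y)]\big)^c\le\beta_\mu(A)^c .
\]
Applying it to $\phi=1-\sum_{a\in A}\phi_a$, and using $T1=1$, we get
\[
\E\Big(1-\sum_{a\in A}w_a\Big)^2\le\beta_\mu(A)^c .
\]
The first claim now follows by taking expectations in Lemma~\ref{lem:round}.

When $N=(1+\varepsilon)vm$, we have $c=1+\varepsilon/(2+\varepsilon)\ge1+\varepsilon/3$. By Markov's inequality and $\log(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$,
\[
\Pro\{M>n\}\le\frac{\E(1+\varepsilon)^M}{(1+\varepsilon)^n}\le\exp\left(\varepsilon N-\frac{\varepsilon n}{1+\varepsilon}\right)\le\exp\left(-\frac{2}{1+\varepsilon}\log\frac1\delta\right)\le\delta ,
\]
which yields (\ref{eqn:main}).

\subsection{Proof of Lemma~\ref{lem:contract}}
We start with the exponentials $f_t(\y)=\exp(\ip{t}{\y}-\|t\|^2/(2m))$, $t\in\R^d$. Since $g_{f_t}(b)=e^{\ip{t}{b}}$, definition (\ref{eqn:T}) gives
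\[
Tf_t=\prod_{i=1}^M\left(1+\frac{\ip{t}{\x_i}}{N}\right).
\]
For any function $h$ with $\E|h(\x)|<\infty$, conditioning on $M$ shows that $\prod_{i\le M}h(\x_i)$ is integrable with mean $\exp(N(\E h(\x)-1))$. Take $h(\x)=(1+\ip{s}{\x}/N)(1+\ip{t}{\x}/N)$, and write $S=\E[\x\x^\top]$. Then
\begin{equation}\label{eqn:gram1}
\E[Tf_s\cdot Tf_t]=\exp\left(\ip{s+t}{\mu}+\frac{s^\top St}{N}\right).
\end{equation}
On the other hand, the Gaussian moment generating function and $\rho/m=v/N$ give
\begin{equation}\label{eqn:gram2}
\E[f_s(\y)f_t(\y')]=\exp\left(\ip{s+t}{\mu}+\frac{v\ip{s}{t}}{N}\right).
\end{equation}

Next, let $\phi=\sum_jc_jf_{t_j}$ be a finite linear combination, and define the tensors $z_k=\sum_jc_je^{\ip{t_j}{\mu}}\,t_j^{\otimes k}$ for $k\ge0$. Because $0\preceq S\preceq vI_d$, the operator $S^{\otimes k}$ has norm at most $v^k$. Expanding the exponentials in power series, we obtain
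\[
\E[(T\phi)^2]\overset{(\ref{eqn:gram1})}{=}\sum_{k\ge0}\frac{\ip{z_k}{S^{\otimes k}z_k}}{k!\,N^k}\le\sum_{k\ge0}\frac{v^k\|z_k\|^2}{k!\,N^k}\overset{(\ref{eqn:gram2})}{=}\E[\phi(\y)\phi(\y')].
\]
Setting $s=0$ in (\ref{eqn:gram1}) and (\ref{eqn:gram2}) also shows that $\E[T\phi]=\E[\phi(\y)]$ for such $\phi$.

Finally, these combinations are dense in $L^2(\gamma_\mu)$. Indeed, if $\phi$ is orthogonal to all of them, then the signed measure $\phi\,d\gamma_\mu$ has zero Laplace transform, and so it vanishes. Given $\phi\in L^2(\gamma_\mu)$, choose combinations $\phi^{(k)}\to\phi$ in $L^2(\gamma_\mu)$. By (\ref{eqn:kernel}), $T\phi^{(k)}\to T\phi$ for every realization of the data. Fatou's lemma and the Cauchy--Schwarz inequality then yield
\[
\E[(T\phi)^2]\le\lim_{k\to\infty}\E[\phi^{(k)}(\y)\phi^{(k)}(\y')]=\E[\phi(\y)\phi(\y')]\le\E[\phi(\y)^2].
\]
Applied to $\phi-\phi^{(k)}$, this bound shows that $T\phi^{(k)}\to T\phi$ in mean square. Hence the identity for the means also passes to the limit.

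\subsection{Proof of Lemma~\ref{lem:round}}
Let $z=|A|\sum_{a\notin A}w_a^2$ and $u=\sum_{a\in A}w_a$. We may assume $z>0$, since otherwise the left side is zero. As $|A|\sum_{a\in A}w_a^2\ge u^2$, the left side is at most $z/(z+u^2)$. By the Cauchy--Schwarz inequality,
\[
\big(z+(1-u)^2\big)\big(u^2+z\big)\ge\big(\sqrt z\,u+(1-u)\sqrt z\big)^2=z .
\]
Therefore $z/(z+u^2)\le z+(1-u)^2$, which is the claim.

\subsection{Proof of Theorem~\ref{thm:cov}}\label{sec:cov}
Let $\ell=H+\log(4/\delta)>1$ and $n_0=\lceil20\ell/\varepsilon\rceil\le21\ell/\varepsilon$. We spend $n_0$ observations on a rough estimate of the mean.

\begin{lemma}\label{lem:pilot}
There is an estimator $\mut$, based on $n_0$ observations and taking countably many values, such that $\Pro\{\|\mut-\mu\|^2>\varepsilon\}\le\delta/2$ under Assumption~\ref{ass:cov}.
\end{lemma}

Condition on a value of $\mut$ with $\|\mut-\mu\|^2\le\varepsilon$. The remaining vectors $\x_i-\mut$ are i.i.d.\ with mean $\mu-\mut$, and their second moment matrix is at most
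\[
I_d+(\mu-\mut)(\mu-\mut)^\top\preceq(1+\varepsilon)I_d .
\]
At the mean $\mu-\mut$, the shifted rule $\phi_a(\,\cdot+\mut)$ has failure probability $\beta_\mu(A)$. Moreover, $n-n_0\ge(1+\varepsilon)^3m+\frac2\varepsilon\log\frac2\delta$. We apply Theorem~\ref{thm:main} to the centered data and the shifted rule, with $v=1+\varepsilon$ and with $\delta/2$ in place of $\delta$. Adding the failure probability from Lemma~\ref{lem:pilot} gives (\ref{eqn:main}).

\subsection{Proof of Lemma~\ref{lem:pilot}}
We use the estimator of \citet{C12} along each direction in $\U$. Let $\psi(z)=\mathrm{sign}(z)\log(1+|z|+z^2/2)$, which is an odd increasing bijection of $\R$. Since $(1+z+z^2/2)(1-z+z^2/2)\ge1$, we have $e^{\psi(z)}\le1+z+z^2/2$ for all $z$. Set $\tau=\sqrt\varepsilon/3$ and $\alpha=\tau/(1+\tau^2)$. For $u\in\U$, let $c_u$ be the unique root of
\[
\sum_{i=1}^{n_0}\psi\big(\alpha(\ip{u}{\x_i}-c_u)\big)=0 .
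\]
The variables $z_i=\ip{u}{\x_i-\mu}-\tau$ have mean $-\tau$ and second moment at most $1+\tau^2$. If $c_u\ge\ip{u}{\mu}+\tau$, then $\sum_i\psi(\alpha z_i)\ge0$. By Markov's inequality, the probability of this event is at most
\[
\left(1-\alpha\tau+\frac{\alpha^2(1+\tau^2)}{2}\right)^{n_0}\le\exp\left(-\frac{n_0\tau^2}{2(1+\tau^2)}\right)\le e^{-n_0\varepsilon/20}\le e^{-\ell}.
\]
The other tail is symmetric. Hence, except with probability $2|\U|e^{-\ell}=\delta/2$, we have $|c_u-\ip{u}{\mu}|\le\tau$ for all $u\in\U$.

Fix a dense sequence in $\Theta$. Let $\mut$ be its first element with $\max_{u\in\U}|c_u-\ip{u}{\mut}|\le3\tau/2$, and let $\mut=0$ if there is none. On the above event such an element exists, and $|\ip{u}{\mut-\mu}|\le5\tau/2$ for all $u\in\U$. Two unit vectors within distance $1/2$ have inner product at least $7/8$. By the definition of $\U$, we conclude that $\|\mut-\mu\|\le\frac87\cdot\frac52\,\tau\le\sqrt\varepsilon$.

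\subsection{Proof of Corollary~\ref{cor:func}}
We use Theorem~\ref{thm:cov} with $\delta/2$ in place of $\delta$. For (a), the set $A$ consists of the true hypothesis, so each error probability is at most $2\delta^{1+\varepsilon/3}+\delta/2\le\delta$.

For (b), let $\A$ be a maximal subset of the target space with pairwise distances greater than $\varepsilon r$. It is countable, and every point is within $\varepsilon r$ of it. Enumerate $\A$, and let the Gaussian rule return the first element within $\varepsilon r$ of $\widetilde\theta(\y)$. Let $A$ be the set of elements within $(1+\varepsilon)r$ of $\theta(\mu)$. Then $A$ is nonempty and $\beta_\mu(A)\le\delta$. The balls of radius $\varepsilon r/2$ around the points of $A$ are disjoint, and they lie in a ball of radius $(1+3\varepsilon/2)r$. Comparing volumes gives $|A|+1\le(3+2/\varepsilon)^q+1\le(6/\varepsilon)^q$, and the bound follows. If $\delta\le(\varepsilon/12)^{3q/\varepsilon}$, its first term is at most $2^{-q}\delta$.

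For (c), we may assume that $\widetilde\theta$ takes values in the interval. Center the data as in Section~\ref{sec:cov}, apply $T$ to $\widetilde\theta(\,\cdot+\mut)$, and project the result onto the interval. If $M>n-n_0$, return any point of the interval. Since $T1=1$, the error before projection equals $T[\widetilde\theta(\,\cdot+\mut)-\theta(\mu)]$. When $\|\mut-\mu\|^2\le\varepsilon$, Lemma~\ref{lem:contract} bounds its conditional second moment by $\E(\widetilde\theta(\y)-\theta(\mu))^2$, and projection can only reduce the error. The event that $\|\mut-\mu\|^2>\varepsilon$ or $M>n-n_0$ has probability at most $\delta$, so it contributes at most $R^2\delta$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\mathbf{e}_1,\ldots,\mathbf{e}_d$ be the standard basis of $\R^d$.

For (a), put $b=1/(6\kappa)$. Given $s\in\{-1,1\}^d$, let $\x=s_j(\sqrt m/b)\mathbf{e}_j$ with probability $b^2/m$ for each $j$, and let $\x=0$ otherwise. This is possible because $db^2\le m$. We have $\E[\x\x^\top]=I_d$ and $\mu=bs/\sqrt m$. The task is to return a sign vector that agrees with $s$ in at least $(1/2+b/6)d$ coordinates.

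In model (\ref{eqn:gauss}), the signs of the coordinates of $\y$ are independently correct with probability $\Phi(b)$, where $\Phi$ is the standard normal distribution function. By concavity of $\Phi$ on $[0,1]$ and $\Phi(1)>5/6$, we have $\Phi(b)\ge1/2+b/3$. Hoeffding's inequality bounds the failure probability by $e^{-2d(b/6)^2}=e^{-d/(648\kappa^2)}$.

Now draw $s$ uniformly, and let $D$ be the number of coordinates that are nonzero in some observation. Then $\E D\le dnb^2/m\le bd/6$, so $D<bd/3$ with probability at least $1/2$. Given the data, the other $d-D$ signs are independent and uniform. With conditional probability at least $1/2$, any procedure gets at most half of them right. If both events occur, the number of agreements is at most $(d+D)/2<(1/2+b/6)d$. So the failure probability is at least $1/4$ on average over $s$, and therefore for some $s$.

For (b), choose $L>0$ with $5(1+L^2)e^{-L^2/(8\kappa)}\le1/100$. Let $p=1/(1+L^2)$ and $d=\lceil4p^{-n}\rceil\le(5/p)^n$. We test $\mu=0$ against $\mu\in\{L\mathbf{e}_1,\ldots,L\mathbf{e}_d\}$, so that $H\le2\log(d+1)\le C_\kappa n$. The Gaussian test that rejects when $\max_jy_j>L/2$ has both error probabilities at most $de^{-mL^2/8}\le100^{-n}$.

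Under the null, let the coordinates of $\x$ be independent, each equal to $L$ with probability $p$ and to $-1/L$ otherwise. They have mean zero and variance one. Under the $j$-th alternative, replace coordinate $j$ by the constant $L$. All these distributions obey Assumption~\ref{ass:cov}. The uniform mixture of the alternatives has likelihood ratio
\[
\frac{1}{d\,p^n}\sum_{j=1}^d\mathbf{1}\{\text{coordinate $j$ equals $L$ in all $n$ observations}\},
\]
whose variance under the null is $(p^{-n}-1)/d\le1/4$. The total variation distance is thus at most $\frac12\sqrt{1/4}=1/4$. The two error probabilities of any test sum to at least $3/4$, so one of them is at least $3/8$.

\subsection{Proof of Theorem~\ref{thm:info}}
Let $\phi$ be bounded and measurable. Averaging Lemma~\ref{lem:contract} over the priors gives
\[
2\E_{G_1}[\phi]-\E_{G_0}[\phi^2]\le2\E_{Q_1}[T\phi]-\E_{Q_0}[(T\phi)^2]\le1+\chi^2(Q_1\|Q_0),
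\]
where the last step follows by completing the square. The supremum of the left side over $\phi$ is $1+\chi^2(G_1\|G_0)$, which proves the first inequality.

The passage from $\chi^2$ to $\KL$ follows \citet{MP18}. For densities $q_0,q_1$ with respect to a common measure, we have the pointwise identity
\[
\int_0^1\frac{t\,(q_1-q_0)^2}{(1-t)q_1+tq_0}\,dt=q_1\log\frac{q_1}{q_0}-q_1+q_0 .
\]
By Tonelli's theorem, $\KL(Q_1\|Q_0)=\int_0^1t^{-1}\chi^2\big(Q_1\,\|\,(1-t)Q_1+tQ_0\big)\,dt$, and the same formula holds for $G_0,G_1$. It remains to apply the first inequality to the priors $\pi_1$ and $(1-t)\pi_1+t\pi_0$ for each $t$.

\subsection{Proof of Corollary~\ref{cor:dens}}
Define the features $x_j=e_j(Z)$ in case (i), and $x_j=Ve_j(Z)$ in case (ii). In both cases, $\mu_j:=\E x_j=\int fe_j\,d\nu$ and $\|\mu\|^2=\int f^2d\nu\le B$. For every finitely supported $t$,
\[
\E\Big(\sum_jt_jx_j\Big)^2\le B\int\Big(\sum_jt_je_j\Big)^2d\nu=B\|t\|^2 .
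\]
Hence the first $k$ features obey Assumption~\ref{ass:raw} with $v=B$, for every $k$. If the basis is finite, Theorem~\ref{thm:main} finishes the proof.

Otherwise, write $\gamma_\mu$ for the law of the whole sequence $(y_j)$. Let $\phi_a^{(k)}$ be obtained from $\phi_a$ by integrating out the coordinates beyond $k$ under $\gamma_0$. These functions form a Gaussian rule on $\R^k$. Define
\[
D_k=\sum_a\big|\phi_a-\phi_a^{(k)}\big|=2\sum_a\big(\phi_a-\phi_a^{(k)}\big)_+\le2 .
\]
Martingale convergence and dominated convergence give $\int D_k\,d\gamma_0\to0$. By the Cameron--Martin formula, $\int(d\gamma_\mu/d\gamma_0)^2\,d\gamma_0=e^{m\|\mu\|^2}\le e^{mB}$. The Cauchy--Schwarz inequality therefore yields
\[
\int D_k\,d\gamma_\mu\le\left(2e^{mB}\int D_k\,d\gamma_0\right)^{1/2}.
\]
Choose $k$ so that the right side is at most $\eta$. This choice does not depend on $f$, and the rule $\phi^{(k)}$ fails with probability at most $\beta_f(A)+\eta$. Applying Theorem~\ref{thm:main} to this rule proves the corollary.

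\section{Conclusion and Future Work}
We have shown that two moments suffice to reproduce the Gaussian guarantee of any test or real functional estimator, with the same leading constant at high confidence. The extra cost is an additive number of observations, which is dimension-free under a bound on the uncentered second moment. The same reduction carries procedures from the white noise model to bounded densities and to regression with a known design distribution. Tasks with exponentially many acceptable answers can be strictly harder than in the Gaussian model.

Two questions remain. The weights in (\ref{eqn:draw}) are high-dimensional integrals with cancellations, and we do not know which efficient Gaussian rules have efficient counterparts. It would also be useful to dispense with a known bound on the covariance.

\begin{thebibliography}{99}\small
\bibitem[Aden-Ali et al.(2026)]{ACHLZ26} I.~Aden-Ali, Y.~Cherapanamjeri, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176, 2026.
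\bibitem[Benaych-Georges and Nadakuditi(2012)]{BN12} F.~Benaych-Georges and R.~R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 111, 2012.
\bibitem[Blanchard and Fermanian(2021)]{BF21} G.~Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730, 2021.
\bibitem[Brown and Low(1996)]{BL96} L.~D. Brown and M.~G. Low. Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.}, 24, 1996.
\bibitem[Brown and Zhang(1998)]{BZ98} L.~D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is $1/2$. \emph{Ann. Statist.}, 26, 1998.
\bibitem[Cai and Low(2011)]{CL11} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
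\bibitem[Catoni(2012)]{C12} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 48, 2012.
\bibitem[Chang and Kuchibhotla(2026)]{CK26} W.~Chang and A.~K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
\bibitem[Diggavi and Cover(2001)]{DC01} S.~N. Diggavi and T.~M. Cover. The worst additive noise under a covariance constraint. \emph{IEEE Trans. Inform. Theory}, 47, 2001.
\bibitem[Gupta et al.(2024)]{GHP24} S.~Gupta, S.~B. Hopkins, and E.~Price. Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. In \emph{COLT}, 2024.
\bibitem[Ingster and Suslina(2003)]{IS03} Y.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Janson(1997)]{J97} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
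\bibitem[Jiao et al.(2015)]{JVHW15} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
\bibitem[Joly and Lugosi(2016)]{JL16} E.~Joly and G.~Lugosi. Robust estimation of $U$-statistics. \emph{Stochastic Process. Appl.}, 126, 2016.
\bibitem[Koltchinskii and Li(2023)]{KL23} V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.
\bibitem[Koltchinskii and Zhilova(2021)]{KZ21} V.~Koltchinskii and M.~Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57, 2021.
\bibitem[Kunisky(2021)]{K21} D.~Kunisky. Hypothesis testing with low-degree polynomials in the Morris class of exponential families. In \emph{COLT}, 2021.
\bibitem[Last and Penrose(2011)]{LP11} G.~Last and M.~D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields}, 150, 2011.
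\bibitem[Lee and Valiant(2021)]{LV21} J.~C.~H. Lee and P.~Valiant. Optimal sub-Gaussian mean estimation in $\R$. In \emph{FOCS}, 2021.
\bibitem[Lepski et al.(1999)]{LNS99} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem[Lou et al.(2024)]{LBP24} M.~Lou, G.~Bresler, and A.~Pananjady. Computationally efficient reductions between some statistical models. arXiv preprint, 2024.
\bibitem[Lugosi and Mendelson(2019)]{LM19} G.~Lugosi and S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 47, 2019.
\bibitem[Makur and Polyanskiy(2018)]{MP18} A.~Makur and Y.~Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem[Nelson(1973)]{N73} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12, 1973.
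\bibitem[Nussbaum(1996)]{N96} M.~Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.}, 24, 1996.
\bibitem[Shamai and Verd\'u(1992)]{SV92} S.~Shamai and S.~Verd\'u. Worst-case power-constrained noise for binary-input channels. \emph{IEEE Trans. Inform. Theory}, 38, 1992.
\bibitem[van Parys and Zwart(2026)]{PZ26} B.~P.~G. van Parys and B.~Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.
\bibitem[Wu and Yang(2016)]{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62, 2016.
\bibitem[Zhang and Zhou(2018)]{ZZ18} L.~Zhang and Z.-H. Zhou. $\ell_1$-regression with heavy-tailed distributions. In \emph{NeurIPS}, 2018.
\bibitem[Zhou and Li(2019)]{ZL19} F.~Zhou and P.~Li. A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010, 2019.
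\bibitem[Zhou et al.(2021)]{ZLZ21} F.~Zhou, P.~Li, and C.-H. Zhang. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591, 2021.
\end{thebibliography}

\end{document}
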